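\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\rt}{\emptyset}

\title{Exponential improvements beyond oraculization\\ in recursive task environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process has many quantum realizations, and a quantum agent
usually exploits one by turning it into a standard oracle. We ask how much is lost
by restricting attention to this oracle. We answer the question for the environment
that Dunjko, Liu, Wu and Taylor built from Recursive Fourier Sampling. It is a tree
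of depth $l$ whose vertices are locked by $n$-bit keys, and only a superpolynomial
speed-up was known for it.

The cost of learning turns out to depend on what a lock does with a correct key,
which the decision process does not specify. If keys are returned, as they are by
the oracle, the cost is exactly $2^l-1$ episodes for $l\le n/2-3$. With one episode
fewer, an agent does no better than Grover search, up to a constant factor. If
correct keys are consumed, $l$ episodes suffice, and this is optimal among all
realizations that depend on the secrets only through the percepts. For $l=n$, the
same decision process thus costs $\Theta(2^n)$ episodes classically,
$\Theta(2^{n/2})$ after oraculization, and $n$ in its best such realization. We also
find the exact cost when only some levels consume keys, and a nearly tight trade-off
for agents that run many copies of the oracle in parallel.
\end{abstract}

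\section{Introduction}

In reinforcement learning (RL), a task environment is specified by a Markov decision
process (MDP). The MDP says how the environment answers classical actions. It does
not say what happens to a superposition of actions, so one MDP has many
\emph{quantum realizations}. The standard route to a quantum improvement is to choose
a coherent realization, use it to simulate an oracle, and run a query algorithm. This
procedure is called \emph{oraculization} \cite{DTB15,DTB16}.

Dunjko, Liu, Wu and Taylor \cite{DLWT} followed this route for two environments. The
first encodes Simon's problem and gives an exponential speed-up. The second encodes
Recursive Fourier Sampling (RFS) \cite{BV}, in the form due to Hallgren and Harrow
\cite{HH}. In it, solving a sub-task yields a key, and the key unlocks a hint about a
larger task. They proposed this environment as a model of recursive games and
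hierarchical learning, but its speed-up is only superpolynomial. The quantum agent has
to uncompute each key after using it, and so its cost doubles at every level.

Is this doubling a property of the task, or of the realization chosen for it? We show
that it belongs to the realization. No agent can avoid it as long as the environment
hands back the actions it receives. There is, however, a second realization of the
same MDP, in which a lock consumes the key that opens it. Classical agents gain
nothing from this change. A quantum agent now needs one episode per level, and the
speed-up becomes exponential, even over oraculized quantum agents.

The closest earlier result is due to Aaronson \cite{Aar03}, who asked whether RFS can
give an exponential speed-up. He showed that it cannot in its original form, which has
standard queries and no locks. For a suitable choice of output bit his lower bound at
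depth $l$ is $\Omega((2-O(1/n))^l)$. That bound does not carry over to the locked
form, where Grover search \cite{Gro} finds the root key in $O(2^{n/2})$ queries at any
depth. The lower bounds for the locked form in \cite{HH,DLWT} are classical, and we
know of no earlier quantum one. Ours is exact to the last query, and it holds for
every choice of hints that leaves many keys consistent with each single hint.
Hindlycke, Johansson and Larsson \cite{HJL} conjectured that RFS can be given further
promises that increase the quantum advantage and preserve the classical complexity. We
obtain this effect for the locked form without adding any promise.

A lock that consumes its key is a relative of the erasing oracles of Kashefi, Kent,
Vedral and Banaszek \cite{KKVB}. It is known that erasing access can be exponentially
stronger than standard access, for set comparison and index erasure
\cite{Aar02,AMRR}, and also exponentially weaker \cite{EGR}. Those results concern
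injective functions with long outputs. Here the answers take three values, only one
key in $2^n$ is erased, and the effect is to remove the cost of recursion. We also
prove that no other realization, in a natural class, does better.

Our lower bounds purify the secrets and track a subspace of the purifying registers,
following Ambainis \cite{Amb} and Zhandry \cite{Zha}; see \cite{CFHL} for parallel
queries and \cite{GSTW} for other trade-offs between rounds and queries. Two of the
bounds reduce to a reversible pebble game, in the spirit of \cite{Ben,BHL}. The new
ingredient is a measure of progress that can increase when the agent \emph{forgets} a
key.

Section~\ref{sec:bg} describes the environment. Section~\ref{sec:real} specifies which
realizations we allow and constructs the one with consuming locks.
Section~\ref{sec:res} presents the results, and Section~\ref{sec:dis} discusses them.
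The quantum lower bounds are proved in the Appendix.

\section{Technical background}\label{sec:bg}

\subsection{Recursive Fourier Sampling with locks}

Let $X=\{0,1\}^n$, with $n\ge2$, and let $l\ge 1$. The vertices of the tree are the
sequences $v=(x_1,\dots,x_k)\in X^k$ with $0\le k\le l$. The root is $\rt$, and the
child of $v$ with \emph{label} $x$ is $vx$. The \emph{height} of $v$ is $h(v)=l-k$.
Vertices of height $0$ are leaves, and the others are \emph{inner}.

Each inner vertex $v$ has a secret key $s_v$, drawn independently and uniformly from a
known set $\Sigma_v\subseteq X$. It also has a known \emph{hint function}
$f_v:\Sigma_v\times X\to\{0,1\}$. Leaves have no lock, and for them we write
$s_v=\star$, a blank symbol. A query is a pair $i=(v,a)$, where $a\in X$ if $v$ is
inner and $a=\star$ if $v$ is a leaf. Its answer is
\[
F_s(v,a)=\begin{cases}
\bot & \text{if } a\ne s_v,\\
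f_u(s_u,x) & \text{if } a=s_v \text{ and } v=ux,\\
1 & \text{if } a=s_v\text{ and } v=\rt .
\end{cases}
\]
The task is to find $s_\rt$. (In \cite{HH,DLWT} the root also hides an independent
bit. It plays no role in this task, so we fix it.)

A \emph{fibre} is a nonempty set of the form $\{a\in\Sigma_v: f_v(a,x)=b\}$. Let $B$
be the least size of a fibre. The main case is that of \emph{inner-product hints},
where $\Sigma_v=X$ and $f_v(a,x)=a\cdot x \bmod 2$. There $B=2^{n-1}$.

\subsection{The task environment}

The MDP called $M_2$ in the RFS appendix of \cite{DLWT} lets the agent spell out one
query per episode, one symbol per step. Episodes are padded to a common length
$O(nl)$. During an episode, the state is the string of actions taken so far. The last
step leads to a starting state labelled by the answer, and all starting states have
the same outgoing transitions. Only the query $(\rt,s_\rt)$ is rewarded. The variant
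$M_3$ has one more action, which jumps to a random state in the first half of the
rewarding path. With it, the MDP meets the three criteria of \cite{DLWT} for a
genuinely interactive task.

In both MDPs the string $s_\rt$ determines an optimal policy, and any rewarded episode
reveals it. We therefore say that an agent \emph{succeeds} if it outputs $s_\rt$. The
\emph{cost} of learning is the least number of episodes that gives success probability
at least $2/3$ over the random keys.

\subsection{Quantum access}

In the framework of \cite{DTB15,DLWT}, an agent may \emph{scavenge} the registers that
the environment discards, and may sometimes \emph{hijack} registers that are still in
use. Oraculization uses these powers to simulate the standard oracle
\begin{equation}\label{eq:oracle}
O_s\ket{v,a}\ket{y}=\ket{v,a}\ket{y\oplus F_s(v,a)} .
\end{equation}
We encode the answers $\bot,0,1$ as $00,10,11$. With $y$ in the state
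$\ket{+}\ket{-}$, a correct key at $ux$ then produces the phase $(-1)^{f_u(s_u,x)}$.

\section{Faithful realizations}\label{sec:real}

Only the last step of an episode of $M_2$ depends on the keys. We model it by an
isometry $V_s$ that acts on the query $i$ and on a register $y$. The latter holds the
rest of the input, such as padding and the register that receives the percept. The
agent prepares the input and receives the whole output, which includes whatever the
environment discards. Between episodes it applies arbitrary quantum operations that do
not depend on $s$.

Some restriction on $V_s$ is needed. For example, a realization could attach the phase
$(-1)^{a\cdot s_\rt}$ to each guess $a$ at the root. This is invisible to classical
agents, and it gives away $s_\rt$ in one episode. The following definition excludes
such side channels.

\begin{definition}
A realization is \emph{faithful} if, for all basis states $\ket{i}\ket{y}$, the vector
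$V_s\ket{i}\ket{y}$ depends on $s$ only through the answer $F_s(i)$. It is
\emph{returning} if
\[
V_s\ket{i}\ket{y}=\ket{i}\otimes U_{i,F_s(i)}\ket{y}
\]
for some unitaries $U_{i,b}$ that do not depend on $s$.
\end{definition}

In a faithful realization, a classical agent learns nothing beyond its percepts, even
if it inspects everything that is discarded. Every returning realization is faithful.
The oracle \eqref{eq:oracle} is returning, and so are its inverse and its controlled
and phase versions. A lower bound for returning realizations therefore covers every
oraculized agent, even if each oracle call is charged only one episode.

\paragraph{Locks that consume their keys.}
Fix a set of heights $K\subseteq\{1,\dots,l-1\}$, and define
\begin{equation}\label{eq:consume}
O^K_s\ket{v,a}\ket{y}=\begin{cases}
\ket{v,\star}\ket{y\oplus F_s(v,a)} & \text{if } a=s_v\text{ and } h(v)\in K,\\
\ket{v,a}\ket{y\oplus F_s(v,a)} & \text{otherwise.}
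\end{cases}
\end{equation}
Each lock has exactly one key, so distinct basis inputs have distinct basis outputs,
and $O_s^K$ is an isometry. It is faithful, because $a=s_v$ holds exactly when
$F_s(v,a)\neq\bot$. When $K$ is empty it is the standard oracle.

\paragraph{Step-by-step implementation.}
The environment moves each incoming action into its memory. It shows its state on a
display register in the communication channel. At each step it XORs the new state
label into the display, and XORs out the label it added in the previous step of that
episode, if any. A classical agent that starts each episode with a blank display reads
exactly the percepts of the MDP. If the agent leaves the display alone, the
intermediate labels cancel and only the answer is added.

At the end of the episode, the environment sets a fresh flag qubit if $a=s_v$ and
$h(v)\in K$. Controlled on the flag, it XORs $s_v$ into the stored key. We write
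$\star$ for a set flag together with the key $0^n$. The environment then discards its
memory, and the agent scavenges it. One episode thus implements \eqref{eq:consume}. No
register is hijacked, and the environment is never reversed.

\section{The cost of learning in the recursive environment}\label{sec:res}

\subsection{Classical and oraculized agents}

\paragraph{Hardness for classical agents.}
For comparison we record a version of the classical bound of \cite{HH}, proved by
their argument.

\begin{proposition}\label{prop:cl}
Take inner-product hints and an integer $m\ge2$. A classical agent that uses
$T<\min\{m^l,2^{n-m+1}\}$ episodes succeeds with probability at most
$(T+1)/(2^{n-m+1}-T)$.
\end{proposition}

\begin{proof}
Count the output as a last query at the root. A vertex is \emph{opened} once it has
been queried with its key. Consider a query at an unopened inner vertex $v$ that has
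fewer than $m$ opened children. Given the history, $s_v$ is uniform on a set of size
at least $2^{n-m+1}-T$. So the probability that any such query is correct is at most
the stated bound. If none is correct, every opened inner vertex has at least $m$
opened children. Opening the root then takes $m^l$ leaf queries.
\end{proof}

\paragraph{Hardness for oraculized agents.}
Suppose a key of height $h-1$ costs $c$ episodes. The usual algorithm \cite{BV,HH}
finds a key of height $h$ in three stages. It computes the keys of all children in
superposition, collects their hints as phases, and uncomputes the keys. This takes
$2c+1$ episodes, and hence $2^l-1$ episodes at the root.

In Appendix~\ref{app:ret} we build an observable that reads off how far this procedure
has advanced. Before the hint is collected, progress at a child counts as progress at
the parent. Afterwards, it counts with the opposite sign. We show that, up to a small
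error, one episode changes this observable by at most one, whatever the agent does.
This gives our first theorem.

\begin{theorem}\label{thm:ret}
For any hints and any returning realization, an agent that uses $T<2^l-1$ episodes
succeeds with probability at most $(3T+1)^2/B$.

Consequently, for inner-product hints and the standard oracle, the cost of learning is
exactly $2^l-1$ when $l\le n/2-3$, and it is $\Theta(\min\{2^l,2^{n/2}\})$ for all $l$.
\end{theorem}

The upper bounds come from the algorithm above and from Grover search at the root. For
$T\le 2^{n/2}$, Grover search already achieves success probability $\Omega(T^2/2^n)$.
So an agent that is a single episode short of $2^l-1$ gains only a constant factor
from the entire hierarchy of hints.

\subsection{Exponential speed-up from consuming locks}

\paragraph{Efficiency for quantum agents.}
Take inner-product hints and $K=\{1,\dots,l-1\}$. Keep the display in the state
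$\ket+\ket-$, and define
\[
\ket{\psi_h}=2^{-n(l-h)/2}\sum_{v:\,h(v)=h}\ket{v}\ket{s_v}.
\]
The agent prepares $\ket{\psi_0}$ with Hadamard gates, since leaves have blank keys.
Given $\ket{\psi_h}$ with $h<l$, it plays these registers as its actions and keeps no
copy. Every key in the superposition is correct, so it scavenges the state
\[
2^{-n(l-h)/2}\sum_{u:\,h(u)=h+1}\ \sum_{x\in X}(-1)^{s_u\cdot x}\ket{u}\ket{x}\ket{\star}.
\]
It drops the last register and applies Hadamard gates to $x$. The result is
$\ket{\psi_{h+1}}$. After $l$ episodes it holds $\ket{\psi_l}=\ket{s_\rt}$.

No faithful realization lets an agent climb more than one level per episode. This
follows from a hybrid argument, given in Appendix~\ref{app:faith}. Together, the two
facts give our second theorem.

\begin{theorem}\label{thm:cons}
For inner-product hints and $K=\{1,\dots,l-1\}$, an agent finds $s_\rt$ with certainty
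in $l$ episodes of $O^K_s$. For any hints and any faithful realization, an agent that
uses $T<l$ episodes succeeds with probability at most $(3T+1)^2/B$.
\end{theorem}

\begin{corollary}
Take inner-product hints, $l=n$, and $n$ large. The cost of learning in $M_2$ is
\begin{center}
\begin{tabular}{ll}
$\Theta(2^n)$ & for classical agents,\\
$\Theta(2^{n/2})$ & in the best returning realization,\\
exactly $n$ & in the best faithful realization.
\end{tabular}
\end{center}
For $M_3$, let $n$ be even, and suppose that the random jump is realized by a map that
depends on $s$ only through the first half of $s_\rt$. Then $n$ episodes still suffice
with consuming locks, while every returning realization needs $\Omega(2^{n/4})$.
\end{corollary}

\begin{proof}
For $M_2$, use Proposition~\ref{prop:cl} with $m=2$, exhaustive search, and
Theorems~\ref{thm:ret} and~\ref{thm:cons}. In $M_3$, the agent of
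Theorem~\ref{thm:cons} does not use the jump until it knows $s_\rt$. For the lower
bound, reveal the first half of $s_\rt$, as in \cite{DLWT}. The agent can then perform
the jump itself. Apply Theorem~\ref{thm:ret} with $\Sigma_\rt$ the set of strings with
that prefix, for which $B=2^{n/2-1}$.
\end{proof}

These $n$ episodes amount to $O(n^3)$ interaction steps. The recursive environment
therefore allows an exponential improvement at a depth where oraculization gives only
a quadratic one.

\subsection{Mixed locks and parallel episodes}

In this subsection the hints are inner products.

\paragraph{Mixed locks.}
For a general set $K$, put
\begin{equation}\label{eq:law}
c_0=0,\qquad c_{h+1}=\begin{cases}c_h+1&\text{if } h\in K,\\ 2c_h+1&\text{if } h\notin K.\end{cases}
\end{equation}
Let $P_h$ be the map $\ket{v}\ket{x}\mapsto(-1)^{s_v\cdot x}\ket v\ket x$ on vertices
of height $h$. We claim that it takes $c_h$ episodes. For $h=1$ it is a leaf query.
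Conjugating $P_h$ by Hadamard gates gives $\ket v\ket z\mapsto\ket v\ket{z\oplus s_v}$.
To implement $P_{h+1}$, use this map to write the child's key into a fresh register,
and submit the key. If the lock returns it, erase it with the same map. This proves
the claim, and $P_l$ yields $s_\rt$. Appendix~\ref{app:peb} shows that no episode can
be saved.

\begin{theorem}\label{thm:mix}
For every $K$, an agent finds $s_\rt$ with certainty in $c_l$ episodes of $O_s^K$. An
agent that uses $T<c_l$ episodes succeeds with probability at most $64(T+1)^3/2^n$. In
particular, the cost of learning is exactly $c_l$ whenever $c_l\le 2^{n/3}/6$.
\end{theorem}

\paragraph{Parallel episodes.}
An agent that trains in simulation, as envisaged in \cite{DLWT}, may run many copies
of the oracle at once. Suppose it makes $T$ calls in total, arranged in $d$ rounds of
simultaneous calls, with the size of each round fixed in advance.

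Choose $0\le j\le l$, and restrict attention to vertices whose labels are all unit
vectors. There are $n^{l-j}$ of them at height $j$. The agent finds their keys in
parallel in $2^j-1$ rounds. Each further round opens the locks at one height, and so
reveals all bits of the keys one level up. Appendix~\ref{app:peb} shows that this
simple strategy is close to optimal.

\begin{theorem}\label{thm:par}
With the standard oracle, $2^j-1+l-j$ rounds and $(2^j+1)n^{l-j}$ calls suffice to
find $s_\rt$. Conversely, for every integer $m\ge2$, an agent with $d$ rounds and
\[
T<m^{\,l-\lfloor\log_2(d+1)\rfloor}
\]
calls succeeds with probability at most $64(T+1)^{m+1}/2^n$.
\end{theorem}

To compare the bounds, let $l=O(\log n)$ and $2l\le d\le 2^l$. Take
$j=\lfloor\log_2d\rfloor-1$ and $m=\lfloor n/(2l\log_2n)\rfloor-1$. Then
$m=n^{1-o(1)}$, and $(T+1)^{m+1}\le2^{n/2}$ for all $T<n^l$. The least number of calls
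therefore satisfies
\[
n^{(1-o(1))(l-\log_2 d)-1}\ \le\ T\ \le\ n^{\,l-\log_2d+O(1)} .
\]
Halving the number of rounds costs roughly a factor of $n$ in calls. With polynomially
many calls, $\Omega(2^l)$ rounds remain necessary.

\section{Discussion}\label{sec:dis}

The recursive environment has no single quantum learning cost. By
Theorem~\ref{thm:mix}, a level of locks that returns its keys doubles the cost and
adds one episode, while a level that consumes them only adds the episode. All these
realizations have the same classical behaviour.

The effect relies on actions that exclude one another: two different keys cannot both
open a lock. To see this, consider a family of environments in which any two possible
answers to two distinct queries occur together in some instance. Simon's problem,
without a reward flag, is such a family. In a faithful realization, the outputs
belonging to distinct queries must then span orthogonal subspaces. The query can be
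read from the output, so the realization is equivalent to a returning one. Tasks in
which each sub-task has a unique, checkable solution escape this argument, and they
are natural candidates for further improvements of this kind.

Consuming locks have to be built into the environment. Theorems~\ref{thm:ret}
and~\ref{thm:cons} show that an agent cannot simulate them efficiently from the
oracle. The flag qubit must also be protected from hijacking, since a consuming lock
run backwards would output its key.

We have assumed perfect coherence throughout. It remains open to find the cost for an
agent whose quantum memory is measured every $d$ episodes. Theorem~\ref{thm:par}
suggests an answer of roughly $n^{l-\log_2 d}$ for returning locks, but our proof does
not cover that model.

\appendix

\section{Lower bound for returning realizations}\label{app:ret}

We prove Theorem~\ref{thm:ret}. In this section $c_h=2^h-1$.

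\subsection{Purifying the keys}

Give each inner vertex $v$ a register $\mathbb C^{\Sigma_v}$, initially in the uniform
superposition, and control every episode on these registers. The agent's operations
are isometries on its own registers, and it measures only at the end.

Let $E_{v,a}$ be the projector $\ket a\bra a$ on register $v$. It is $0$ if $v$ is
inner and $a\notin\Sigma_v$, and it is $I$ if $v$ is a leaf. The known unitaries
$U_{i,\bot}$ can be absorbed into the agent's operations, so we assume $U_{i,\bot}=I$.
An episode is block diagonal in the query $i=(v,a)$, with blocks
\begin{equation}\label{eq:block}
V_i=I+E_{v,a}(W_i-I).
\end{equation}
If $v=ux$, the unitary $W_i$ applies $U_{i,b}$ to $y$, controlled on the value
$b=f_u(s_u,x)$ in register $u$. If $v$ is the root, $W_i$ acts on $y$ alone.

\subsection{The progress observable}

For each vertex $v$ we define a Hermitian operator $\Phi_v$ on the registers of its
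subtree, with eigenvalues in $\{0,\dots,c_{h(v)}\}$. For a leaf, $\Phi_v=0$.

Let $v$ have height $h\ge1$. On register $v$, let $J$ project onto the uniform vector.
Let $J_x$ project onto the vectors that are constant on each fibre of $f_v(\cdot,x)$,
so that $J\le J_x$. The operators $\Phi_{vx}$ act on disjoint registers. Consider
their joint eigenspace with eigenvalues $p=(p_x)_{x\in X}$, and put
$\sigma=\sum_xp_x$. On this eigenspace, $\Phi_v$ acts on register $v$ as
\begin{equation}\label{eq:phi}
\Phi_v(p)=c_hI-(c_h-\sigma)_+\,J-\sum_{x\in X}(2p_x-\sigma)_+\,(J_x-J),
\end{equation}
where $r_+=\max\{r,0\}$.

Call $x$ \emph{dominant} if $2p_x>\sigma$. At most one $x$ is dominant, so the sum in
\eqref{eq:phi} has at most one nonzero term. Since $2p_x-\sigma\le p_x\le c_{h-1}$,
the eigenvalues lie in $\{0,\dots,c_h\}$ as required. By induction, every $\Phi_v$ has
eigenvalue $0$ on the initial state.

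Let $R_v$ project onto the eigenvalue $c_{h(v)}$ of $\Phi_v$. For a leaf, $R_v=I$. The
next lemma says that a lock is unlikely to open before this value is reached.

\begin{lemma}\label{lem:guess}
For all $v$ and $a$, we have $\|E_{v,a}(I-R_v)\|\le B^{-1/2}$.
\end{lemma}

\begin{proof}
We may assume that $v$ is inner and $a\in\Sigma_v$. Both operators preserve each joint
eigenspace $p$. On it, \eqref{eq:phi} gives $I-R_v\le J_x$, where $x$ is the dominant
label if there is one, and is arbitrary otherwise. Finally $\bra aJ_x\ket a$ is the
reciprocal of the size of the fibre containing $a$, so it is at most $1/B$.
\end{proof}

Say that an operator is \emph{slow for $v$} if it has no matrix elements between
eigenspaces of $\Phi_v$ whose eigenvalues differ by more than one.

\begin{lemma}\label{lem:up}
Suppose $A$ acts only on the agent's registers and the subtree of $wx$. If $A$ is slow
for $wx$, then it is slow for $w$.
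\end{lemma}

\begin{proof}
The operator $A$ acts trivially on register $w$. It connects joint eigenspaces $p,p'$
of the children of $w$ only if they agree outside coordinate $x$ and
$|p_x-p'_x|\le1$. It therefore suffices to show that $\Phi_w(p)$ and $\Phi_w(p')$
commute and differ by at most one in norm.

From $p$ to $p'$, the number $\sigma$ and each number $2p_z-\sigma$ change by at most
one. If $z$ is dominant for $p$, then $2p_{z'}-\sigma\le-1$ for every $z'\ne z$, so no
such $z'$ is dominant for $p'$. Hence there is a single $z$ for which both operators
are combinations of the orthogonal projectors $J$, $J_z-J$ and $I-J_z$. By
\eqref{eq:phi}, corresponding coefficients differ by at most one.
\end{proof}

\begin{lemma}\label{lem:slow}
For every query $i=(v,a)$, the operator $A_i=R_vE_{v,a}R_v(W_i-I)$ is slow for the
root.
\end{lemma}

\begin{proof}
If $v$ is the root, $A_i$ commutes with $\Phi_\rt$. Otherwise write $v=ux$ and
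$c=c_{h(v)}$. By Lemma~\ref{lem:up}, it suffices to show that $A_i$ is slow for $u$.

The factor $R_vE_{v,a}R_v$ preserves each joint eigenspace $p$ of the children of $u$,
and it vanishes unless $p_x=c$. In that case no label other than $x$ is dominant.
Writing $\sigma=c+r$, we get
\[
\Phi_u(p)=(2c+1)I-(c+1-r)_+\,J-(c-r)_+\,(J_x-J).
\]
The eigenvalues of this operator on the range of $J_x$ differ by at most one. On the
orthogonal complement it is a scalar. The unitary $W_i$ is controlled only on the
fibre of $f_u(\cdot,x)$, so it commutes with $J_x$ and does not connect these two
subspaces.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ret}}

Dropping subscripts, we have $E-RER=(I-R)E+RE(I-R)$. The two terms have orthogonal
ranges, so Lemma~\ref{lem:guess} gives $\|E-RER\|\le\sqrt{2/B}$. By \eqref{eq:block},
\[
\|V_i-(I+A_i)\|\le2\sqrt{2/B}<3/\sqrt B .
\]
Let $\varepsilon_t$ be the norm of the component with $\Phi_\rt>t$ after $t$ episodes.
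Then $\varepsilon_0=0$, and the agent's own operations do not change $\varepsilon_t$.
By Lemma~\ref{lem:slow}, $I+A_i$ maps the subspace $\Phi_\rt\le t$ into the subspace
$\Phi_\rt\le t+1$. Hence $\varepsilon_{t+1}\le\varepsilon_t+3/\sqrt B$.

Success corresponds to the projector
$\sum_a\ket a\bra a_{\mathrm{out}}\otimes E_{\rt,a}$. If $T<c_l$, the subspace
$\Phi_\rt\le T$ lies in the range of $I-R_\rt$. There this projector has norm at most
$B^{-1/2}$, by Lemma~\ref{lem:guess}. The amplitude of success is thus at most
$(3T+1)/\sqrt B$.

For inner-product hints, $l\le n/2-3$ and $T<2^l-1$, the success probability is at
most $18\cdot4^l/2^n<1/3$. This gives the exact cost. \qed

\section{Lower bound for faithful realizations}\label{app:faith}

We prove the second part of Theorem~\ref{thm:cons}, using the hybrid method of
\cite{BBBV}. For $t=1,\dots,T$, form $s^{(t)}$ by keeping the keys of $s$ at heights
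at most $t$ and drawing all higher keys afresh, independently for each $t$. In the
\emph{hybrid run}, episode $t$ uses $V_{s^{(t)}}$. Let $\chi_t$ be the state of this
run just before episode $t$, and let $\chi_{T+1}$ be its final state. Then $\chi_t$
depends only on the keys of $s$ at heights below $t$ and on the earlier fresh keys.

The answers $F_s(v,a)$ and $F_{s^{(t)}}(v,a)$ agree unless $h(v)\ge t$ and
$a\in\{s_v,s^{(t)}_v\}$. Each of these two keys is independent of $\chi_t$ and uniform
on a set of size at least $B$. So the expected squared norm of $\chi_t$ on the queries
with different answers is at most $2/B$. By faithfulness, the two isometries agree on
all other queries. Hence
\[
\mathbb E\,\|(V_s-V_{s^{(t)}})\chi_t\|^2\le 8/B .
\]
The difference between the real and hybrid final states is the sum of these $T$
vectors, each followed by the remaining real evolution. Its root-mean-square norm is
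at most $T\sqrt{8/B}$.

If $T<l$, the state $\chi_{T+1}$ is independent of $s_\rt$, so the hybrid run succeeds
with probability at most $1/B$. By the triangle inequality, the real run succeeds with
probability at most $(\sqrt8\,T+1)^2/B\le(3T+1)^2/B$. \qed

\section{Lower bounds from a pebble game}\label{app:peb}

We prove the lower bounds in Theorems~\ref{thm:mix} and~\ref{thm:par}. Take
inner-product hints, and fix $K$ and an integer $m\ge2$. Sums of labels are taken in
$\mathbb F_2^n$.

\subsection{The game}

A \emph{configuration} $D$ assigns a string $D_v\in X$ to each inner vertex. A vertex
is \emph{clean} if $D$ vanishes on its whole subtree. An inner vertex $v$ is
\emph{ready} if $D_v$ is not the sum of the labels of fewer than $m$ distinct unclean
children. The empty sum is included, so a ready inner vertex has $D_v\ne0$. Leaves are
always both clean and ready.

In a \emph{round}, a set $\Gamma$ of vertices \emph{fires}, and $D$ changes to some
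$D'$. The rules are:
\begin{enumerate}
\item[(i)] Each $v\in\Gamma$ is ready in $D$. If $h(v)\notin K$, it is also ready in $D'$.
\item[(ii)] For each inner $u\notin\Gamma$, the string $D_u\oplus D'_u$ is a sum of
labels of children of $u$ that lie in $\Gamma$.
\end{enumerate}
The round counts as $|\Gamma|$ \emph{moves}. A \emph{play} is a sequence of rounds. It
\emph{wins} if it starts from $D=0$ and ends with the root ready.

\subsection{Reduction to the game}

\begin{lemma}\label{lem:red}
Suppose that no play with $d$ rounds and at most $T$ moves wins. Then an agent that
makes $T$ calls to $O^K_s$ in $d$ rounds succeeds with probability at most
$64(T+1)^{m+1}/2^n$.
\end{lemma}

\begin{proof}
Purify the keys as in Appendix~\ref{app:ret}. Identify a configuration $D$ with the
Fourier basis vector $\bigotimes_v H^{\otimes n}\ket{D_v}$, so that the initial state
is $D=0$. In this proof, let $R_v$ project onto the configurations in which $v$ is
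ready or has more than $T$ unclean children. Fix $D$ strictly below an inner vertex
$v$. Then $I-R_v$ projects onto at most $(T+1)^{m-1}$ Fourier vectors of register $v$.
Therefore
\begin{equation}\label{eq:delta}
\|E_{v,a}(I-R_v)\|\le\delta:=\sqrt{(T+1)^{m-1}/2^n}.
\end{equation}

\emph{Approximating one round.}
A round of $k$ calls is block diagonal in the list of vertices queried. Fix this list,
let $k_v$ calls address $v$, and let $U_v$ be their product. The isometry $U_v$ acts on
the key and display registers of these calls. It is controlled on $s_v$ and, if
$v=ux$, on the bit $s_u\cdot x$. Put $\Delta_v=U_v-I$, where $I$ includes the key
registers into the larger space that allows $\star$.

For inner $v$, let $G_v$ project onto the event that one of these $k_v$ keys equals
$s_v$. Then $\Delta_v=\Delta_vG_v$. If $h(v)\notin K$, then also
$\Delta_v=G_v\Delta_v$. For fixed submitted keys, $G_v$ is a sum of at most $k_v$
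projectors $E_{v,a}$. Put $R'_v=I$ if $h(v)\in K$, and $R'_v=R_v$ otherwise. By
\eqref{eq:delta},
\begin{equation}\label{eq:two}
\|\Delta_v(I-R_v)\|\le2k_v\delta,\qquad \|(I-R'_v)\Delta_v\|\le2k_v\delta .
\end{equation}
For leaves these bounds hold trivially.

Working upwards from the leaves, where $C_v=I$, define
\[
C_v=\prod_{x\in X}N_{vx},\qquad N_v=C_v+R'_v\,\Delta_v\,C_v\,R_v .
\]
The operators $N_{vx}$ and $\Delta_v$ share only register $v$, and all of them are
diagonal there in the computational basis. So they commute, and
\[
U_vC_v-N_v=(I-R'_v)\Delta_vC_v+R'_vC_v\Delta_v(I-R_v).
\]
By \eqref{eq:two}, this has norm at most $4k_v\delta\|C_v\|$. Let $e_v$ be the
distance in norm from $N_v$ to the product of the isometries $U_w$ over the subtree of
$v$. We obtain $1+e_v\le(1+4k_v\delta)\prod_x(1+e_{vx})$. Hence $N_\rt$ is within
$\exp(4k\delta)-1$ of the true round.

\emph{The approximation obeys the rules.}
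Expand the recursion. The projector $R_w$ commutes with $\Delta_v$ whenever $v$ is
outside the subtree of $w$, and all the projectors commute with each other. Thus
\[
N_\rt=\sum_{\Gamma}\Big(\prod_{v\in\Gamma}R'_v\Big)
\Big(\prod_{v\in\Gamma}\Delta_v\Big)\Big(\prod_{v\in\Gamma}R_v\Big),
\]
where $\Gamma$ ranges over sets of queried vertices. The operator $\Delta_{ux}$ acts on
register $u$ through a combination of $I$ and multiplication by $(-1)^{s_u\cdot x}$.
The latter adds $x$ to $D_u$. So each term obeys rule (ii).

Starting from $D=0$, rule (ii) implies that a subtree can be unclean only if some
vertex in it has fired. With at most $T$ moves, no vertex ever has more than $T$
unclean children. The projectors $R_v$ and $R'_v$ therefore enforce rule (i).

\emph{Conclusion.}
Let round $t$ have $k^{(t)}$ calls. Let $L_t$ be the span of the configurations
reachable from $0$ in $t$ rounds with at most $k^{(1)},\dots,k^{(t)}$ moves. The
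approximation of round $t$ maps $L_{t-1}$ into $L_t$. So the component of the final
state outside $L_d$ has norm at most
\[
\sum_t\big(\exp(4k^{(t)}\delta)-1\big)\le\exp(4T\delta)-1 .
\]
We may assume $4T\delta\le1$, since otherwise the lemma is trivial. The last
expression is then at most $8T\delta$. By hypothesis $R_\rt$ vanishes on $L_d$, so by
\eqref{eq:delta} the component in $L_d$ has success amplitude at most $\delta$. The
success probability is at most $(8T+1)^2\delta^2\le64(T+1)^{m+1}/2^n$.
\end{proof}

\subsection{Analysis of the game}

In the next three lemmas, a play may start from any configuration. Time $t$ refers to
the configuration after round $t$.

\begin{lemma}\label{lem:cases}
Suppose an inner vertex $v$ is clean at time $0$ and is first ready at time $t$. Then
either (A) at least $m$ distinct children of $v$ have fired by time $t$, or (B) some
child has fired by time $t$ and is clean at time $t$.
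\end{lemma}

\begin{proof}
By rule (i), $v$ does not fire in rounds $1,\dots,t$. By rule (ii), $D_v$ at time $t$
is the sum of the labels of a set of children that have fired. Since $v$ is ready,
this set has at least $m$ elements or contains a clean child.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $m=2$, and let $c_h$ be given by \eqref{eq:law}. Suppose $v$ has height $h$ and is
clean at the start of a play.
\begin{enumerate}
\item[(a)] If $v$ is ready at some time, at least $c_h$ moves occur strictly below $v$.
\item[(b)] If $v$ fires and is clean at the end, at least $c_{h+1}$ moves occur in the
subtree of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $h$. Both claims hold for leaves, since $c_0=0$ and $c_1=1$. Let
$h\ge1$, and let $t$ be the first time at which $v$ is ready.

For (a), apply Lemma~\ref{lem:cases}. In case (A), two children are ready at some time
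and fire. By (a) for the children, this takes at least $2(c_{h-1}+1)\ge c_h$ moves. In
case (B), apply (b) to the child, for the play up to time $t$.

For (b), if $h\in K$, add the firing of $v$ to the count in (a). Now let $h\notin K$.
We need $2c_h$ moves strictly below $v$. All children are clean at both ends of the
play. If two distinct children fire, (b) gives $c_h$ moves in the subtree of each.

Otherwise a single child $w$ fires, and case (B) holds. So $w$ is clean at time $t$,
and $c_h$ moves have occurred in its subtree by then. The last firing of $v$ comes
after time $t$. By rule (i) it leaves $v$ ready, so $D_v\ne0$. Since $D_v=0$ at the
end, $w$ must fire again. Applying (b) to $w$ for the play from time $t$ onwards gives
another $c_h$ moves.
\end{proof}

\begin{lemma}\label{lem:par}
Let $K$ be empty, and put $j(t)=\lfloor\log_2(t+1)\rfloor$. Suppose a vertex $v$ of
height $h\ge1$ is clean at time $0$ and ready at time $t$. Then at least $m^{h-j(t)}$
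moves occur strictly below $v$ by time $t$.
\end{lemma}

\begin{proof}
Since $j$ is nondecreasing, we may take $t$ to be the first time at which $v$ is
ready. Then $t\ge1$ and some child fires, which settles the case $h=1$. Let $h\ge2$,
and use induction together with Lemma~\ref{lem:cases}.

In case (A), each of $m$ children goes from clean to ready within $t$ rounds. This
takes at least $m\cdot m^{h-1-j(t)}$ moves.

In case (B), a child $w$ is clean at times $0$ and $t$, and fires in some round $r$.
By rule (i), it is ready at times $r-1$ and $r$. One of the intervals $[0,r-1]$ and
$[r,t]$ has length $t'\le(t-1)/2$, so that $j(t')\le j(t)-1$. As $K$ is empty, the
rules are invariant under time reversal. Reversing the interval if necessary, we get a
play that takes $w$ from clean to ready in $t'$ rounds. It has at least
$m^{h-1-j(t')}\ge m^{h-j(t)}$ moves below $w$.
\end{proof}

Applied at the root, Lemma~\ref{lem:seq}(a) shows that a winning play with $m=2$ has
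at least $c_l$ moves. Lemma~\ref{lem:red} with $d=T$ then gives the lower bound in
Theorem~\ref{thm:mix}. In the same way, Lemmas~\ref{lem:par} and~\ref{lem:red} give
the lower bound in Theorem~\ref{thm:par}. \qed

\begin{thebibliography}{99}

\bibitem{Aar02} S.~Aaronson, Quantum lower bound for the collision problem,
STOC 2002; arXiv:quant-ph/0111102.

\bibitem{Aar03} S.~Aaronson, Quantum lower bound for recursive Fourier sampling,
Quantum Inf. Comput. \textbf{3}, 165 (2003); arXiv:quant-ph/0209060.

\bibitem{Amb} A.~Ambainis, A new quantum lower bound method, with an application to a
strong direct product theorem for quantum search, Theory Comput. \textbf{6}, 1 (2010).

\bibitem{AMRR} A.~Ambainis, L.~Magnin, M.~Roetteler and J.~Roland, Symmetry-assisted
adversaries for quantum state generation, CCC 2011.

\bibitem{Ben} C.~H.~Bennett, Time/space trade-offs for reversible computation,
SIAM J. Comput. \textbf{18}, 766 (1989).

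\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani, Strengths and
weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).

\bibitem{BV} E.~Bernstein and U.~Vazirani, Quantum complexity theory,
SIAM J. Comput. \textbf{26}, 1411 (1997).

\bibitem{BHL} J.~Blocki, B.~Holman and S.~Lee, The parallel reversible pebbling game:
analyzing the post-quantum security of iMHFs, TCC 2022; arXiv:2110.04191.

\bibitem{CFHL} K.-M.~Chung, S.~Fehr, Y.-H.~Huang and T.-N.~Liao, On the
compressed-oracle technique, and post-quantum security of proofs of sequential work,
EUROCRYPT 2021.

\bibitem{DLWT} V.~Dunjko, Y.-K.~Liu, X.~Wu and J.~M.~Taylor, Exponential improvements
for quantum-accessible reinforcement learning, arXiv:1710.11160.

\bibitem{DTB15} V.~Dunjko, J.~M.~Taylor and H.~J.~Briegel, Framework for learning
agents in quantum environments, arXiv:1507.08482.

\bibitem{DTB16} V.~Dunjko, J.~M.~Taylor and H.~J.~Briegel, Quantum-enhanced machine
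learning, Phys. Rev. Lett. \textbf{117}, 130501 (2016).

\bibitem{EGR} K.~Elbassioni, R.~Gajjala and S.~Ray, Random garbage creates exponential
quantum query separations, arXiv:2609.03628.

\bibitem{GSTW} U.~Girish, M.~Sinha, A.~Tal and K.~Wu, The power of adaptivity in
quantum query algorithms, STOC 2024; arXiv:2311.16057.

\bibitem{Gro} L.~K.~Grover, A fast quantum mechanical algorithm for database search,
STOC 1996.

\bibitem{HH} S.~Hallgren and A.~W.~Harrow, Superpolynomial speedups based on almost any
quantum circuit, ICALP 2008; arXiv:0805.0007.

\bibitem{HJL} C.~Hindlycke, N.~Johansson and J.-\AA.~Larsson, Phase coordinate
uncomputation in quantum recursive Fourier sampling, arXiv:2408.15938.

\bibitem{KKVB} E.~Kashefi, A.~Kent, V.~Vedral and K.~Banaszek, Comparison of quantum
oracles, Phys. Rev. A \textbf{65}, 050304 (2002).

\bibitem{Zha} M.~Zhandry, How to record quantum queries, and applications to quantum
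indifferentiability, CRYPTO 2019.

\end{thebibliography}
\end{document}
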